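# On the Iteration of Conjugate Dual Problems in Nonconvex Mathematical Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without convexity the Lagrange, the Fenchel and the Fenchel-Lagrange dual may all leave a duality gap. Each of them also yields a convex minorant of the objective function on the feasible set. We add multiples of this minorant to the functions being conjugated and dualize again. The problems considered are feasible, are posed on a bounded closed convex subset of a Banach space $E$, and have lower semicontinuous data that are bounded below.

For each of the three iterations we determine the spaces in which it closes the gap. The dual values converge to the primal value for all such problems if and only if $E$ is finite-dimensional. They converge for all problems with uniformly continuous data and a value function that is lower semicontinuous at zero if and only if $E$ is superreflexive. The transfinite iteration is exact for all problems, with no constraint qualification, if and only if $E$ has the Radon-Nikodým property.

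For Lipschitz problems with an exact penalty parameter we find, in every Banach space and up to a factor 48, the worst gap of the Lagrange and Fenchel-Lagrange iterations after $k$ rounds. It is the largest mean increment of a $k$-step martingale in the unit ball. For d.c. problems with an exact penalty parameter the sharp order is $1/k$.

## 1 The nonconvex optimization problem and its iterated conjugate duals

Let $E\neq\{0\}$ be a real Banach space with closed unit ball $U$, and let $X\subseteq E$ be nonempty, bounded, closed and convex. Our primal problem is

$$(P)\qquad \inf_{x\in G}f(x),\qquad f=f_1+\dots+f_N,\qquad G=\{x\in X: g(x)\leqq0\}.$$

Throughout, the functions $f_j:X\to\mathbb R\cup\{+\infty\}$ and the components of $g=(g_1,\dots,g_m)^T:X\to\mathbb R^m$ are lower semicontinuous (lsc) and bounded below, and $\inf(P)<+\infty$. The case $m=0$ is allowed. Functions on $X$ are extended by $+\infty$, and $\delta_G$ is the indicator function of $G$. The biconjugate $h^{**}$ is the supremum of the continuous affine minorants of $h$.

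For $N=1$ and $E=\mathbb R^n$, Wanka and Boţ [15] obtained from three perturbations of $(P)$ the Lagrange, the Fenchel and the Fenchel-Lagrange dual

$$(P_1^*)\quad\sup_{q\geqq0}\ \inf_{x\in X}\,[f(x)+q^Tg(x)],$$

$$(P_2^*)\quad\sup_{p\in E^*}\Big\{-f^*(p)+\inf_{x\in G}\langle p,x\rangle\Big\},$$

$$(P_3^*)\quad\sup_{p\in E^*,\ q\geqq0}\Big\{-f^*(p)+\inf_{x\in X}[\langle p,x\rangle+q^Tg(x)]\Big\}.$$

They proved that the three values equal $\inf(P)$ under convexity and a constraint qualification, and that they can differ without convexity. We ask whether repeated use of these constructions can replace both assumptions.

Let $\varphi$ be an lsc convex function on $X$ with $\varphi\le f$ on $G$. For $q\geqq0$ and $t=(t_0,\dots,t_N)\geqq0$, with $|t|=t_0+\dots+t_N$, we have $f+q^Tg+|t|\varphi\le(1+|t|)f$ on $G$. Grouping the terms on the left as in the three duals gives three new minorants:

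$$T_1\varphi=\sup_{q,t\geqq0}\frac{(f+q^Tg+|t|\varphi)^{**}}{1+|t|},$$

$$T_2\varphi=\sup_{t\geqq0}\frac{\sum_{j=1}^N(f_j+t_j\varphi)^{**}+(\delta_G+t_0\varphi)^{**}}{1+|t|},$$

$$T_3\varphi=\sup_{q,t\geqq0}\frac{\sum_{j=1}^N(f_j+t_j\varphi)^{**}+(q^Tg+t_0\varphi)^{**}}{1+|t|}.$$

A multiple of $\varphi$ with coefficient zero is omitted. Let $\varphi_1^i$ be the function obtained by fixing $t=0$ in the definition of $T_i$. Put $\varphi^i_{\alpha+1}=T_i\varphi^i_\alpha$, and $\varphi^i_\alpha=\sup_{\beta<\alpha}\varphi^i_\beta$ for a limit ordinal $\alpha$. The *iterated dual values* and their *gaps* are

$$v^i_\alpha=\inf\varphi^i_\alpha,\qquad \Delta^i_\alpha=\inf(P)-v^i_\alpha .$$

Finite indices are denoted by $k$.

Each $T_i\varphi$ is the supremum of a convex family of continuous affine functions. In a reflexive space the minimax theorem therefore turns $v^i_{k+1}$ into the value of a conjugate dual problem, for instance

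$$v^3_{k+1}=\sup_{\substack{q,t\geqq0\\ p_0+\dots+p_N=0}}\frac{-\sum_j(f_j+t_j\varphi^3_k)^*(p_j)-(q^Tg+t_0\varphi^3_k)^*(p_0)}{1+|t|}.$$

In such a space $v^i_1=\sup(P_i^*)$ when $N=1$. All multipliers remain linear, in contrast to augmented Lagrangian duality (cf. [13]). Our positive results use only vectors $q$ with at most one nonzero component, so that each conjugate involves at most one nonconvex function. We count rounds of dualization, not the work needed for a round.

Put $\gamma=\max\{0,g_1,\dots,g_m\}$. We call $(P)$ *normal* if $\inf_X(f+\Lambda\gamma)\to\inf(P)$ as $\Lambda\to\infty$. This says that the optimum value is lsc at zero as a function of the right-hand side (cf. [5]). We call $(P)$ *calm* with parameter $\Lambda\ge0$ if $f+\Lambda\gamma\ge\inf(P)$ on $X$. Both conditions are automatic for $m=0$.

The closest earlier work is that of van der Laan and Romeijnders [11]. For $m=0$ and $E=\mathbb R^n$ the operator $T_3$ is their scaled cut closure, and they proved its convergence for mixed-integer recourse functions. We know of no earlier rate for it. Other successive convexifications in $\mathbb R^n$ are treated in [2, 10], with iteration bounds for quadratic constraints in [9].

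The estimate of an error by the variation of a martingale comes from the theory of repeated games [1]. Cepedello Boiso [3] characterized superreflexivity by d.c. approximation of Lipschitz functions, and our use of alternate levels of separated trees follows that work. A martingale test for d.c. functions appears in [8].

## 2 The relations between the iterated dual values and the primal value

We repeatedly use

$$(h_1+h_2)^{**}\ge h_1^{**}+h_2^{**},\qquad h^{**}(\mathbf EY)\le\mathbf Eh(Y).\tag{1}$$

All random variables are defined on finite probability spaces.

**Proposition 1** *The functions $\varphi^i_\alpha$ are lsc, convex, bounded below and nondecreasing in $\alpha$. For $i=1,2$,*

$$\varphi^3_\alpha\le\varphi^i_\alpha\le(f+\delta_G)^{**},\qquad\text{and hence}\qquad 0\le\Delta^i_\alpha\le\Delta^3_\alpha .$$

**Proof:** Convexity and lower semicontinuity are preserved by sums and suprema. The choice $q=0$ shows that $\varphi^i_1$ is bounded below. Taking $q=0$ and $t_0=\dots=t_N\to\infty$ gives $T_i\varphi\ge\varphi$.

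If $\varphi\le f$ on $G$, then $T_i\varphi\le f$ on $G$, and so $T_i\varphi\le(f+\delta_G)^{**}$. From (1) we get $T_3\varphi\le T_1\varphi$, and from $q^Tg\le\delta_G$ we get $T_3\varphi\le T_2\varphi$. The same comparisons hold with $t=0$ fixed. Since each $T_i$ is monotone, induction on $\alpha$ completes the proof. ■

The size of the gap is governed by the number

$$V_k(E)=\sup\sum_{r=1}^k\mathbf E\|M_r-M_{r-1}\|,$$

where the supremum runs over all martingales $M_0,\dots,M_k$ with values in $U$. For a calm problem with Lipschitz data, let $L_j$ be a Lipschitz constant of $f_j$, let $L_0$ be a common one of $\Lambda g_1,\dots,\Lambda g_m$, and let $L=L_0+\dots+L_N>0$.

**Theorem 1** (a) *Let $(P)$ be calm with Lipschitz data, and let $X$ lie in a ball of radius $R$. Then*

$$\Delta^i_k\le LR\,\frac{V_k(E)}{k},\qquad i=1,2,3.$$

(b) *For every $k$ and for $i=1,3$, the supremum of $\Delta_k^i$ over all calm Lipschitz problems with $X=U$, $N=1$, $L=1$ and arbitrary $m$ is at least $V_k(E)/(48k)$.*

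Part (a) rests on the following estimate, which will also be used later.

**Proposition 2** *Let $\tilde f_j\le f_j$ and $\tilde g_l\le g_l$ be bounded below, let $\tilde g_0=0$ and $\Lambda\ge0$, and put*

$$b=\Big(\sum_j\tilde f_j+\Lambda\max_{0\le l\le m}\tilde g_l\Big)^{**}.$$

*Let $\kappa_0,\dots,\kappa_N\ge0$ have sum one, and let $w_0=0,w_1,w_2,\dots$ be bounded functions on $X$. Assume that*

$$(h-\kappa w_k)^{**}\ge h-\kappa w_{k+1}\quad\text{on }X,\qquad k\ge0,\tag{2}$$

*for all pairs $(h,\kappa)=(\tilde f_j,\kappa_j)$, $1\le j\le N$, and $(h,\kappa)=(\Lambda\tilde g_l,\kappa_0)$, $0\le l\le m$. Then $\varphi_k^3\ge b-w_k/k$ on $X$ for all $k\ge1$.*

**Proof:** We show $k\varphi^3_k\ge kb-w_k$ by induction. For $k=0$ both sides are read as zero. Choose $t_j=k\kappa_j$, so that $|t|=k$. By the induction hypothesis, (1) and (2),

$$(f_j+t_j\varphi^3_k)^{**}\ge(\tilde f_j-\kappa_jw_k)^{**}+k\kappa_jb\ge\tilde f_j-\kappa_jw_{k+1}+k\kappa_jb .$$

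Let $q$ be $\Lambda$ times the $l$-th unit vector, with $q=0$ for $l=0$. In the same way,

$$(q^Tg+t_0\varphi^3_k)^{**}\ge\Lambda\tilde g_l-\kappa_0w_{k+1}+k\kappa_0b .$$

Adding these inequalities and maximizing over $l$ gives

$$(k+1)\varphi^3_{k+1}\ge\sum_j\tilde f_j+\Lambda\max_l\tilde g_l-w_{k+1}+kb\ge(k+1)b-w_{k+1}.\qquad ■$$

**Proof of Theorem 1:** **(a)** Let $O\supset X$ be an open ball of radius $R'>R$. For $x\in O$ let $W_k(x)$ be the supremum of $\sum_{r=1}^k\mathbf E\|M_r-M_{r-1}\|$ over all martingales in $O$ with $\mathbf EM_0=x$. Then $W_0=0$ and $0\le W_k\le R'V_k(E)$. Mixing two martingales shows that $W_k$ is concave. Being bounded, it is continuous on $O$.

Let $Y$ take values in $X$ and have mean $x$. Conditionally on $Y$, run a nearly optimal martingale for $W_k(Y)$, and put the constant $x$ in front of it. By Jensen's inequality the new first increment has expected norm at least $\mathbf E\|Y-x\|$. Therefore

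$$\mathbf E\|Y-x\|+\mathbf EW_k(Y)\le W_{k+1}(x).$$

If $h$ is $L_j$-Lipschitz on $X$, it follows that

$$\mathbf E[h(Y)-L_jW_k(Y)]\ge h(x)-L_jW_{k+1}(x).$$

Thus the convex hull of $h-L_jW_k$ majorizes $h-L_jW_{k+1}$, which is continuous on $X$. So does its lsc convex hull. This is (2) with $\kappa_j=L_j/L$ and $w_k=LW_k$.

Apply Proposition 2 and let $R'\downarrow R$. For arbitrary Lipschitz minorants $\tilde f_j,\tilde g_l$ of the data and any $\Lambda\ge0$, with $L$ formed from these minorants, we obtain

$$v^3_k\ge\inf_X\Big(\sum_j\tilde f_j+\Lambda\max_{0\le l\le m}\tilde g_l\Big)-LR\,\frac{V_k(E)}k.\tag{3}$$

Taking the data themselves as minorants, calmness and Proposition 1 give (a).

**(b)** By Proposition 1 it suffices to treat $i=1$. Take a martingale $M_0,\dots,M_k$ in $\frac12U$ with total expected variation $V>0$, and put $s=V/(3k)\le\frac13$.

View the atoms of its filtration as the nodes $\nu$ of a finite forest, with values $x_\nu$. For a node that is not a leaf, let $\sigma_\nu$ be the conditional expected norm of the next increment. Put $w(\nu)=0$ at the leaves, and at the other nodes

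$$w(\nu)=(\sigma_\nu-s)^++\text{the conditional mean of $w$ over the children of }\nu .$$

The mean of $w$ over the roots is at least $V-ks=2ks$. Hence $W:=\max w\ge2ks$.

On $X=U$ introduce one constraint for each node:

$$g_\nu(x)=\frac s2-\|x-x_\nu\|,\qquad f=-\gamma .$$

Then $f=0$ on $G$, and $G$ contains the unit sphere. So $\inf(P)=0$, and by convexity every $\varphi_n^1$ is nonpositive on $U$. The problem is calm with $\Lambda=1$ and $L=2$. Moreover $f(x_\nu)=-s/2$ at every node. We claim that

$$\varphi^1_n(x_\nu)\le-d_n(\nu),\qquad d_n(\nu):=\frac s{2W}\big(w(\nu)-ns\big),\qquad n\ge1.\tag{4}$$

We use induction on $n$ and, for fixed $n$, proceed from the leaves to the roots. At a leaf, (4) follows from $\varphi_n^1\le0$. If $\sigma_\nu\le s$, it follows by convexity from (4) at the children.

Let $\sigma_\nu>s$ and $\varepsilon=s/\sigma_\nu$. Let $\nu'$ equal $\nu$ with probability $1-\varepsilon$, and otherwise let it be a child of $\nu$ drawn from the conditional distribution. Then $Y=x_{\nu'}$ has mean $x_\nu$, and for every $z\in E$

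$$s=\mathbf E\|Y-x_\nu\|\le\mathbf E\|Y-z\|+\|z-x_\nu\|\le2\,\mathbf E\|Y-z\| .$$

Hence $\mathbf Eg(Y)\leqq0$. Also $\mathbf Ef(Y)=-s/2\le-d_n(\nu)$. Finally,

$$\mathbf Ew(\nu')=w(\nu)-\varepsilon(\sigma_\nu-s)\ge w(\nu)-s,$$

so for $n\ge2$ the induction hypothesis gives $\mathbf E\varphi^1_{n-1}(Y)\le-d_n(\nu)$. By (1), every quotient in the definition of $\varphi^1_n(x_\nu)$ is at most $-d_n(\nu)$. This proves (4).

At a node with $w(\nu)=W$ we get

$$\Delta_k^1\ge\frac s2\Big(1-\frac{ks}W\Big)\ge\frac s4=\frac V{12k}.$$

Halving $f$ and $g$ gives $L=1$ and halves the gap. Letting $V$ approach $V_k(E)/2$ proves (b). ■

In a Hilbert space $V_k(E)\le\sqrt k$ by orthogonality, and a stopped random walk shows that this order is attained already on the line. The worst gap in Theorem 1(b) is then of order $k^{-1/2}$, whatever the dimension.

For every superreflexive $E$, Pisier's theorem [12] provides $p\ge2$ and $C$ such that all martingales satisfy $\sum_r\mathbf E\|M_r-M_{r-1}\|^p\le C^p\sup_r\mathbf E\|M_r\|^p$. Hölder's inequality then gives

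$$V_k(E)/k\le Ck^{-1/p}.\tag{5}$$

For d.c. data the geometry of $E$ no longer affects the order. We call a function *d.c.* if it is the difference of two bounded lsc convex functions on $X$. In a Hilbert space we also consider the following condition, with numbers $\rho_j\ge0$ and $\rho=\rho_0+\dots+\rho_N>0$:

$$f_j+\tfrac{\rho_j}2\|\cdot\|^2\ \ (1\le j\le N)\quad\text{and}\quad\Lambda g_l+\tfrac{\rho_0}2\|\cdot\|^2\ \ (1\le l\le m)\quad\text{are convex on }X.\tag{6}$$

**Theorem 2** (a) *If $(P)$ is calm and all $f_j$ and $g_l$ are d.c., then $\Delta^i_k=O(1/k)$ for $i=1,2,3$.*

(b) *Let $E$ be a Hilbert space and let $X$ lie in a ball of radius $R$. If $(P)$ is calm with parameter $\Lambda$ and (6) holds, then $\Delta^i_k\le\rho R^2/(2k)$ for $i=1,2,3$.*

(c) *Let $E=\mathbb R^n$ and $m=0$. Let each $f_j$ be the minimum of finitely many proper polyhedral convex functions with domains in $X$. Then there is a constant $C$ with $0\le f^{**}-\varphi^3_k\le C/k$ on $\operatorname{dom}f^{**}$ for all $k$.*

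(d) *Let $h$ be bounded and continuous on $X$, and let $m=0$, $N=2$, $f_1=h$, $f_2=-h$. Then $\Delta^3_k=O(1/k)$ if and only if $h$ is d.c.*

Part (c) gives a rate for the scaled cuts of [11] when there are finitely many scenarios and the integer variables are bounded. The converse in (d) needs a lower bound that applies to individual problems.

**Proposition 3** *Let the solution set $S$ of $(P)$ be nonempty. On $\operatorname{conv}S$ put $u_k=\inf(P)-\varphi^2_k\ge0$ and $u=\liminf_k ku_k$. Let $Y$ take values in $\operatorname{conv}S$, let $x=\mathbf EY\in S$, and let $a:=f_j(x)-\mathbf Ef_j(Y)>0$ for some $j$. Then*

$$u_k(x)\ge\frac ak\quad(k\ge1),\qquad u(x)\ge a+\mathbf Eu(Y).$$

*If $N=1$ and $\mathbf Eg(Y)\leqq0$, the same holds with $\varphi_k^1$ in place of $\varphi_k^2$.*

**Proof:** Let $Y_\varepsilon$ equal $Y$ with probability $\varepsilon\in[0,1]$ and $x$ otherwise. In $T_2\varphi^2_k(x)$, estimate the $j$-th biconjugate by (1) with $Y_\varepsilon$. Estimate the others by the values of the underlying functions at $x$, and use $\varphi^2_k(x)\le\mathbf E\varphi^2_k(Y_\varepsilon)$. This yields

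$$u_{k+1}(x)\ge\min\{\varepsilon a,\ (1-\varepsilon)u_k(x)+\varepsilon\mathbf Eu_k(Y)\}.\tag{7}$$

The same estimate with $t=0$ and $\varepsilon=1$ gives $u_1(x)\ge a$. Under the additional assumptions we have $\mathbf Eg(Y_\varepsilon)\leqq0$, and (1) gives both inequalities for $T_1$.

Suppose that $c\ge0$, $n\ge\max\{1,c/a\}$, $u_k(x)\ge(a+c)/n$ and $\mathbf Eu_k(Y)\ge c/n$. For $\varepsilon=(a+c)/(a(n+1))\le1$, both entries of the minimum in (7) are at least $(a+c)/(n+1)$. With $c=0$ and $n=k$, induction gives the first assertion.

Now let $0<c<\mathbf Eu(Y)$. Then $\mathbf Eu_k(Y)\ge c/k$ for all $k$ from some $k_0$ on. Since $u_{k_0}(x)>0$, there is an $r\ge c/a$ with $u_{k_0}(x)\ge(a+c)/(k_0+r)$. Induction with $n=k+r$ gives $u_k(x)\ge(a+c)/(k+r)$ for $k\ge k_0$. Hence $u(x)\ge a+c$. ■

**Proof of Theorem 2:** Let $\omega\ge0$ be bounded, and suppose that $h-\kappa\omega$ is lsc and convex for all pairs $(h,\kappa)$ of Proposition 2. Then (2) holds with $w_k=\omega$ for $k\ge1$, and so

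$$\varphi^3_k\ge b-\omega/k.\tag{8}$$

**(a)** Take the data themselves as minorants. Let $d$ be the sum of the subtracted convex parts of all $f_j$ and $\Lambda g_l$. Use (8) with $\kappa_j=1/(N+1)$ and $\omega=(N+1)(\sup_Xd-d)$. Calmness gives $b\ge\inf(P)$.

**(b)** Argue in the same way with $\kappa_j=\rho_j/\rho$ and $\omega=\frac\rho2(R^2-\|\cdot-z\|^2)$, where $z$ is the centre of the ball.

**(c)** Write $f_j=\min_ec_{j,e}$. The function $f^{**}$ is polyhedral, so on its domain it is the maximum of finitely many affine functions $\ell\le f$.

For each $\ell$ and each selection $(e_1,\dots,e_N)$ we have $\sum_jc_{j,e_j}\ge\ell$. Linear programming duality provides affine functions $a_j\le c_{j,e_j}$ with $\sum_ja_j\ge\ell$. This also holds when the domains have no common point: they are bounded, so the dual program is feasible and hence unbounded.

Let $\tilde c_{j,e}$ be the maximum of the finitely many affine minorants of $c_{j,e}$ obtained in this way, and put $\tilde f_j=\min_e\tilde c_{j,e}$. Then $\tilde f_j\le f_j$ and $\sum_j\tilde f_j\ge\ell$ for every $\ell$. Each $\tilde f_j$ is d.c., being a finite minimum of finite convex functions. Now (8), with $\omega$ constructed as in (a), gives the assertion.

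**(d)** Sufficiency follows from (a). Conversely, let $\Delta^3_k=O(1/k)$. Here $S=X$ and $T_2=T_3$. The function $u$ of Proposition 3 is bounded, and it is concave as a lower limit of concave functions. Concavity and Proposition 3 together give

$$u(\mathbf EY)-\mathbf Eu(Y)\ge|h(\mathbf EY)-\mathbf Eh(Y)|$$

for every $Y$ with values in $X$. Thus $h-u$ and $-h-u$ are convex. Since $h$ is continuous, their lsc hulls are $h-\bar u$ and $-h-\bar u$, where $\bar u$ is the upper semicontinuous hull of $u$. Half the difference of these two functions is $h$. ■

The next two examples show that the constant in (b) and the order in (a) and (c) cannot be improved.

**Example 1:** Let $X=[-1,1]$, $m=0$, $f_1(x)=-x^2$ and $f_2(x)=x^2$. Theorem 2(b) applies with $\rho=2$ and $R=1$. Proposition 3 applies with $Y$ uniform on $\{-1,1\}$ and $a=1$. Hence $\Delta^2_k=\Delta^3_k=1/k$ for every $k$. The same lower bound holds for $f_1=-|x|$ and $f_2=|x|$.

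**Example 2:** Let $X=[-2,2]$, $g(x)=1-x^2$ and $f(x)=\min\{x^2-1,0\}$. The problem is d.c. and calm, and $S=G$. For $Y$ uniform on $\{0,2\}$ we have $\mathbf EY=1\in S$, $\mathbf Eg(Y)=-1$ and $a=\frac12$. So $\Delta^i_k\ge1/(2k)$ for all three iterations.

Both examples have many solutions. Quadratic growth around a single point makes the convergence geometric.

**Theorem 3** (a) *Let $E$ be a Hilbert space and let (6) hold. Assume that $f+\Lambda\gamma\ge\inf(P)+\frac\sigma2\|\cdot-x_0\|^2$ on $X$ for some $x_0$ and some $\sigma>0$. Then*

$$\Delta^i_k=O\Big(\Big(\frac\rho{\rho+\sigma}\Big)^k\Big),\qquad i=1,2,3.$$

(b) *Let $E=\mathbb R^n$, and let all $f_j$ and $g_l$ become convex after adding a multiple of the squared Euclidean norm. Then the following holds for almost every $p\in\mathbb R^n$: if the problem with $f_1$ replaced by $f_1-\langle p,\cdot\rangle$ is calm, its three gaps decrease geometrically.*

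**Proof:** **(a)** Put $v=\inf(P)$ and $d=\frac12\|\cdot-x_0\|^2$. Suppose that $\varphi^3_k\ge v-a+\sigma d$ on $X$. For $k=1$ this holds with some $a\ge0$. With $t_j=\rho_j/\sigma$, the function $f_j+t_j\varphi_k^3$ has the lsc convex minorant $f_j+\rho_jd+t_j(v-a)$. The constraint term is treated in the same way, with $q$ as in the proof of Proposition 2. Adding gives

$$\Big(1+\frac\rho\sigma\Big)\varphi^3_{k+1}\ge f+\Lambda\gamma+\rho d+\frac\rho\sigma(v-a)\ge\Big(1+\frac\rho\sigma\Big)(v+\sigma d)-\frac\rho\sigma a .$$

So each round multiplies $a$ by $\rho/(\rho+\sigma)$.

**(b)** For $\Lambda\in\mathbb N$ put $F=f+\Lambda\gamma$. Its conjugate is convex and Lipschitz on $\mathbb R^n$. By Alexandrov's theorem (cf. [13]), $F^*$ has a second-order expansion at almost every $p$. For such a $p$ there are $x_0$ and $\sigma>0$ with

$$F^*(p+e)\le F^*(p)+\langle e,x_0\rangle+\frac{\|e\|^2}{2\sigma}\qquad\text{for all }e .$$

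Conjugation gives $F-\langle p,\cdot\rangle\ge\inf(F-\langle p,\cdot\rangle)+\frac\sigma2\|\cdot-x_0\|^2$. Discard the exceptional null sets for all $\Lambda\in\mathbb N$, and apply (a) with an integer calmness parameter. ■

## 3 The strong duality and the geometry of the space

We now determine when iteration removes the gap altogether. The answer is the same for the three duals.

**Theorem 4** *Fix $i\in\{1,2,3\}$. All problems below are problems in $E$ satisfying the assumptions of Section 1.*

(a) *$E$ is finite-dimensional if and only if $v^i_k\to\inf(P)$ for every problem.*

(b) *$E$ is superreflexive if and only if $v^i_k\to\inf(P)$ for every normal problem with uniformly continuous real-valued data.*

(c) *$E$ has the Radon-Nikodým property if and only if every problem satisfies $v^i_\alpha=\inf(P)$ for some ordinal $\alpha$. In that case one even has $\varphi^i_\alpha=(f+\delta_G)^{**}$ for some $\alpha$, which can be taken countable if $E$ is separable.*

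*If $E$ lacks the respective property, there is a calm counterexample with $N=m=1$ and a strictly feasible point. Its data are continuous in (a) and Lipschitz in (b) and (c). In an infinite-dimensional space no fixed countable ordinal suffices for all problems with continuous data.*

The proof uses two assertions. The first identifies the functions at which the iteration can stop.

**Proposition 4** *Let $E$ have the Radon-Nikodým property. Let $\varphi$ be lsc, convex and bounded below, with $\operatorname{dom}\varphi\subseteq X$ and $\varphi\le f$ on $G$. If $T_3\varphi=\varphi$, then $\varphi=(f+\delta_G)^{**}$.*

**Proof:** Stegall's variational principle [14] applies in such a space to every proper lsc function that is bounded below and has bounded domain. It provides a dense set of $p\in E^*$ for which $\varphi-p$ has a strong minimizer $x$, that is, one to which every minimizing sequence converges. Fix such $p$ and $x$, and put $\ell=\varphi(x)+\langle p,\cdot-x\rangle$. Then $\varphi-\ell\ge0$, and $\varphi-\ell$ has a positive infimum outside each ball centred at $x$.

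Fix $q\geqq0$. Put $h_0=q^Tg$ and $h_j=f_j$ for $j\ge1$, and choose real numbers $a_j<h_j(x)$. Each $h_j$ exceeds $a_j$ near $x$ and is bounded below. Hence $h_j+t_j(\varphi-\ell)\ge a_j$ everywhere once $t_j$ is large enough. It follows that

$$(h_j+t_j\varphi)^{**}(x)\ge a_j+t_j\varphi(x).$$

Now $T_3\varphi(x)=\varphi(x)$ implies $\sum_ja_j\le\varphi(x)$. Therefore $f(x)+q^Tg(x)\le\varphi(x)$ for every $q\geqq0$. This means that $x\in G$ and $f(x)\le\varphi(x)$. Consequently

$$\varphi^*(p)=\langle p,x\rangle-\varphi(x)\le(f+\delta_G)^*(p).$$

Both conjugates are Lipschitz because $X$ is bounded, so this inequality extends to all $p\in E^*$. Conjugation gives $\varphi\ge(f+\delta_G)^{**}$. The opposite inequality follows from the assumptions. ■

The second assertion produces all the counterexamples. For disjoint closed sets $A,B\subseteq U$ define a decreasing family of closed convex sets by

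$$C_0=U,\qquad C_{\alpha+1}=\overline{\operatorname{conv}}(C_\alpha\cap A)\cap\overline{\operatorname{conv}}(C_\alpha\cap B),$$

with intersections at limit ordinals. Enlarging $A$ or $B$ can only enlarge the sets $C_\alpha$.

**Proposition 5** *Let $A,B\subseteq U$ be nonempty, disjoint and closed, with distance functions $d_A$ and $d_B$. Put*

$$X=U,\qquad h=\frac{d_A-d_B}{d_A+d_B},\qquad f=\min\{h,0\},\qquad g=-h .$$

*This problem is calm, has a strictly feasible point and satisfies $\inf(P)=0$. Its data are bounded and continuous, and they are Lipschitz if $A$ and $B$ have positive distance. For $i=1,2,3$ and all $\alpha\ge1$ we have $\varphi^i_\alpha\le-\frac12$ on $C_\alpha$.*

**Proof:** We have $f+\gamma=0$. Moreover $(f,g)=(-1,1)$ on $A$ and $(f,g)=(0,-1)$ on $B$, and $d_A+d_B\ge\operatorname{dist}(A,B)$. This gives the statements about the problem.

Let $\varphi\le-\frac12$ on $C_\alpha$ and let $x\in C_{\alpha+1}$. Estimating on $C_\alpha\cap A$ and on $C_\alpha\cap B$, we find

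$$(f+qg+|t|\varphi)^{**}(x)\le\min\{-1+q,\,-q\}-\frac{|t|}2\le-\frac{1+|t|}2,$$

$$(f+t_1\varphi)^{**}(x)+(\delta_G+t_0\varphi)^{**}(x)\le-1-\frac{t_1}2-\frac{t_0}2\le-\frac{1+|t|}2 .$$

So $T_1\varphi(x)\le-\frac12$ and $T_2\varphi(x)\le-\frac12$. With $t=0$ the same estimates on $C_0$ start the induction, and the limit step is immediate. Proposition 1 covers $i=3$. ■

**Proof of Theorem 4:** We first show that each property is sufficient. By Proposition 1 we may take $i=3$. For $\lambda>0$ let

$$h^\lambda(x)=\inf_{y\in X}[h(y)+\lambda\|x-y\|],$$

which is a Lipschitz minorant of $h$.

**(a)** Here $X$ is compact. As $\lambda\to\infty$, the continuous functions

$$F_\lambda=\sum_jf_j^\lambda+\lambda\max\{0,g_1^\lambda,\dots,g_m^\lambda\}$$

increase pointwise on $X$ to $f+\delta_G$. By compactness, $\min_XF_\lambda\to\inf(P)$. By (3) and (5), $\lim_kv_k^3\ge\min_XF_\lambda$ for every $\lambda$.

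**(b)** A uniformly continuous function $h$ on $X$ is bounded, and $h^\lambda\to h$ uniformly. Hence (3) and (5) give $\lim_kv^3_k\ge\inf_X(f+\Lambda\gamma)$ for every $\Lambda$. Normality gives the assertion.

**(c)** The epigraphs of the $\varphi^3_\alpha$ form a decreasing family of closed sets, so $\varphi^3_{\alpha+1}=\varphi^3_\alpha$ for some $\alpha$. If $E$ is separable, this happens at a countable ordinal, because $E\times\mathbb R$ has a countable base. Now apply Proposition 4.

For necessity we construct sets $A$ and $B$ to which Proposition 5 applies. If $E$ is infinite-dimensional, Riesz's lemma gives vectors $e_1,e_2,\dots$ of norm $\frac12$ such that the points $\pm e_n$ have mutual distances at least $\frac14$.

*The space $E$ is infinite-dimensional.* We prove the following by induction on the countable ordinal $\alpha$. For every closed ball $D\subseteq U$ with centre $z$ and radius $r>0$ there are disjoint closed sets $A,B\subseteq D\setminus\{z\}$ with $z\in C_\alpha$. For $\alpha=0$ take $A=B=\emptyset$.

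To pass from $\alpha$ to $\alpha+1$, choose a small $e\ne0$ and four disjoint closed balls in $D\setminus\{z\}$ with centres $z\pm e$ and $z\pm2e$. Apply the hypothesis in each ball and take the unions of the resulting sets. Then add $z\pm e$ to $A$ and $z\pm2e$ to $B$. These four points lie in $C_\alpha$, so $z\in C_{\alpha+1}$.

For a limit ordinal $\alpha=\sup_n\alpha_n$ with $\alpha_n<\alpha$, apply the hypothesis for $\alpha_n$ in the balls of radius $r/20$ around $z\pm re_n$. The balls are uniformly separated, so the unions are closed. By convexity $z\in C_{\alpha_n}$ for every $n$, and hence $z\in C_\alpha$.

Thus for every countable $\alpha\ge1$ there is a problem with continuous data and $\Delta^i_\alpha\ge\frac12$. This proves necessity in (a) and the last statement of the theorem.

*The space $E$ is not superreflexive.* By a theorem of James [7], for every $n$ there are $x_1,\dots,x_{2^n}\in U$ and functionals $x_1^*,\dots,x^*_{2^n}$ of norm at most one such that $\langle x^*_l,x_j\rangle=\frac12$ for $l\le j$ and $\langle x^*_l,x_j\rangle=0$ for $l>j$.

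For a dyadic interval $I\subseteq\{1,\dots,2^n\}$ let $x_I$ be the mean of the $x_j$ with $j\in I$. These points form a tree of depth $n$ in which each inner node is the midpoint of its children. Distinct nodes $x_I$ and $x_J$ have distance at least $\frac14$. If $I$ lies to the left of $J$, this is seen by applying $x_l^*$ with $l=\min J$. If $J\subsetneq I$, take for $l$ the first element of the right half of $I$.

Scale this tree by $1/40$ and translate its root to $e_n$. It then lies within $1/20$ of $e_n$. Do this for every $n$. Let $A$ consist of all nodes on even levels and $B$ of all nodes on odd levels. Any two nodes have distance at least $1/160$, so $A$ and $B$ are closed and have positive distance.

An inner node belongs to one of the two sets, and its children belong to the other. Induction on $r$ therefore shows that the nodes of the $n$-th tree on levels at most $n-r$ lie in $C_r$. In particular $e_n\in C_n$. We obtain a calm Lipschitz problem with $\Delta^i_n\ge\frac12$ for all $n$.

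*The space $E$ fails the Radon-Nikodým property.* Then $U$ contains a nonempty closed convex set $K$ that is not dentable. By a theorem of Huff and Morris [6] (cf. [4, Section VII.4]) there is an $\varepsilon>0$ such that

$$K=\overline{\operatorname{conv}}\{x\in K:\ d_Z(x)\ge\varepsilon\}\qquad\text{for every finite }Z\subseteq K .$$

Start with a one-point set $Z_0\subseteq K$. Choose a finite set $Z_{n+1}\subseteq K$ at distance at least $\varepsilon$ from $Z_0\cup\dots\cup Z_n$, such that each point of this union lies within $2^{-n}$ of $\operatorname{conv}Z_{n+1}$.

The sets $A=\bigcup_nZ_{2n}$ and $B=\bigcup_nZ_{2n+1}$ are closed, have distance at least $\varepsilon$, and have the same closed convex hull. By induction this hull lies in every $C_\alpha$. We obtain a calm Lipschitz problem with $\Delta^i_\alpha\ge\frac12$ for all ordinals $\alpha\ge1$. ■

Theorem 4(c) also gives an optimality condition that needs neither convexity nor a constraint qualification. Let $E$ have the Radon-Nikodým property, and let $\varphi$ be the function at which the three iterations stop. Then $x_0\in G$ is a global solution of $(P)$ if and only if $\varphi(x_0)=f(x_0)$ and $0\in\partial\varphi(x_0)$.

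The boundedness of $X$ cannot simply be dropped. In Example 2 of [15], where $X=[0,+\infty)$, $f(x)=x$ and $g(x)=1-x^2$, the function $\varphi^3_1=f$ is a fixed point of $T_3$. There the gap remains equal to one.
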